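\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\Rk}{\mathcal E}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbf K}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Alg}{\textup{\textsf{Alg}}}
\newcommand{\Cas}{\textup{\textsf{Cascade}}}

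\title{Optimistically universal rates in metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much slower a universal classification rule on metric spaces
must be than a rule built for the marginal distribution at hand. Suppose that a
learner who knows the marginal attains excess risk $R(n)$ for all Lipschitz label
probabilities. We prove that the best rate that can be guaranteed without this
knowledge is, up to absolute constants,
\[
\min\{1,\;R(n)+R(4n)+R(16n)+\cdots\}.
\]
One quadratic-time algorithm, which is also universally strongly Bayes
consistent, attains this bound for all separable metric spaces, marginals, moduli
of continuity and rates. For every rate, no algorithm on $c_0$ or $C[0,1]$ does
better. In particular, $(\log n)^{-b}$ becomes $(\log n)^{1-b}$ when $b>1$, and no
rate survives when $b\le1$. For logarithmic rates we also determine the value of
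unlabeled data: when $b>1$, recovering the known-marginal rate takes
$\exp\Theta((\log n)^{b/(b-1)})$ unlabeled points.
\end{abstract}

\section{Introduction}\label{sec:intro}

A rule that is consistent for every distribution has to work without being told
where the instances lie. Hanneke, Kontorovich, Sabato and Weiss \cite{HKSW} showed
that one rule suffices for all metric spaces: their algorithm \textsf{OptiNet} is
universally Bayes consistent in every metric space in which some algorithm is. In
the terminology of \cite{Han}, it is \emph{optimistically universal}. They left
rates of convergence as an open problem.

Any rate requires some regularity of the label probabilities. The usual analyses
also restrict the marginal distribution, through a dimension, a density or a tail
condition. The optimistic approach is to drop these restrictions and assume only
that the rate is achievable. This leads to the following question. \emph{If a
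learner built for the marginal $\mu$ attains the rate $R$, what can be guaranteed
by a learner that does not know $\mu$?} The question matters most in infinite
dimensions, where rates are typically slower than every power of $n$ and
concentration of measure can make smooth functions much simpler than the space on
which they live. We answer it for every rate.

\paragraph{Main results}
Write $\bar R(n)=\sum_{k\ge0}R(4^kn)$. Our main result, Theorem~\ref{thm:main},
says that the answer is $\min\{1,\bar R(n)\}$, up to absolute constants. For
example:
\begin{center}
\begin{tabular}{l|l}
Marginal known & Best guarantee, marginal unknown\\ \hline
$n^{-a}$, \ $0<a\le1/2$ & $n^{-a}$\\
$e^{-(\log n)^\theta}$, \ $0<\theta<1$ & $(\log n)^{1-\theta}e^{-(\log n)^\theta}$\\
$(\log n)^{-b}$, \ $b>1$ & $(\log n)^{1-b}$\\
$(\log n)^{-b}$, \ $0<b\le1$ & arbitrarily slow
\end{tabular}
\end{center}
The upper bound is attained by a multiscale relative of \textsf{OptiNet}, which we
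call \Cas. It only compares distances, and it is given neither the rate nor the
smoothness. The lower bound applies to all algorithms, including those designed
for the space and the rate. It shows that a loss is unavoidable exactly when $R$
fails to decay polynomially (Corollary~\ref{cor:iff}). Logarithmic rates also
suffer a loss in Hilbert space, and indeed in every infinite-dimensional normed
space (Proposition~\ref{prop:normed}).

Unlabeled data interpolate between the two columns of the table. With $n$ labeled
and $u\ge n$ unlabeled points, the optimal guarantee for a logarithmic rate $R$ is
$\min\{1,R(n)+\bar R(u)\}$ (Theorem~\ref{thm:ssl}).

\paragraph{Related work}
Gy\"orfi and Weiss \cite{GW} simplified \textsf{OptiNet} to the rule Proto-NN, and
proved rates for $k$-NN and for a hybrid rule under a condition that ties
smoothness to the masses of balls, in the manner of \cite{CD}. Gy\"orfi, Kroll and
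Walk \cite{GKW} obtained a rate for Proto-NN under that condition, and Kerem and
Weiss \cite{KW} proved nearly minimax rates for \textsf{OptiNet} in Euclidean
space. See \cite{GPWW} for $k$-NN regression in metric spaces. These results do not
compare a learner with the best one for an arbitrary marginal. Minimax bounds for a
fixed marginal are known for homogeneous doubling measures \cite{Kpo}, for
estimation at a single point \cite{Mas}, and for Lipschitz operators under product
measures \cite{Liu}.

For general concept classes, Dudley, Kulkarni, Richardson and Zeitouni \cite{DKRZ}
showed that a sample size which suffices for each marginal of a family, when that
marginal is known, need not imply learnability when it is unknown. The value of
this knowledge was studied further in \cite{BLP,Gop}, and Dughmi and Pour \cite{DP}
compete with the guarantees that can be certified from unlabeled data. Our
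benchmark is the unrestricted known-marginal minimax risk.

Several of our tools are borrowed. Plurality votes over nets and the analysis
through missing mass follow \cite{HKSW}. The nets come from farthest-first
traversal \cite{Gon}, and we bound their missing mass by the block argument for
stable compression schemes \cite{BHMZ}. Perturbing one center of an optimal
configuration is a standard device in quantization \cite{GLP}, and
Theorem~\ref{thm:inverse} resembles results that derive volume growth from a
Sobolev embedding \cite{HKT}. The lower bound uses the concentration of Lipschitz
functions on expanders \cite{HLW}. In Section~\ref{sec:ssl} we run a learner on all
labelings of a sample, as in \cite{HKSW,HKLM}.

\paragraph{Paper outline}
Section~\ref{sec:def} fixes notation and states the main theorem. The upper bound
is proved in Section~\ref{sec:upper} and the lower bound in
Section~\ref{sec:lower}. Section~\ref{sec:ssl} treats unlabeled data, and
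Section~\ref{sec:disc} lists what remains open. Four auxiliary lemmas are proved
in the appendix.

\section{Definitions and Notation}\label{sec:def}

Throughout, $(\X,\rho)$ is a separable metric space and $\mu$ is a Borel
probability measure on it. This covers the essentially separable spaces of
\cite{HKSW}, in which each $\mu$ is carried by a separable subspace. The label set
$\Y\supseteq\{0,1\}$ is countable. A distribution $P$ on $\X\times\Y$ is given by
its marginal $\mu$ and by the conditional law $\eta(x)$ of the label. For
probability vectors $p,p'$ on $\Y$ let $\|p-p'\|=\frac12\sum_y|p_y-p'_y|$, so that
$\|p-p'\|_\infty\le\|p-p'\|$ and $\|p-p'\|_2^2\le2\|p-p'\|^2$. Put
$\ell(p,y)=\max_{y'}p_{y'}-p_y\in[0,1]$. Then
\begin{equation}\label{eq:ell}
|\ell(p,y)-\ell(p',y)|\le2\|p-p'\|_\infty .
\end{equation}
The error of a classifier $h$ is $\err(h)=P(h(X)\ne Y)$. Its excess over the Bayes
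risk is
\[
\ex(h)=\int\ell(\eta(x),h(x))\,d\mu(x).
\]

A \emph{modulus} is a continuous, concave, nondecreasing function
$\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It gives a pseudometric
$d=\omega\circ\rho$. Let $\G_\omega$ be the set of maps $g$ from $\X$ to
probability vectors with $\|g(x)-g(x')\|\le d(x,x')$ for all $x,x'$. Lipschitz and
H\"older classes are the main examples.

A learning algorithm maps a sample to a classifier. It may be randomized, and its
prediction is jointly measurable in the sample, the random seed and the test point.
For $S_n\sim P^n$ define
\[
\Rk_n(\Alg,\mu)=\sup_{\eta\in\G_\omega}\E\,\ex(\Alg(S_n)),
\qquad
M_n(\mu)=\inf_{\Alg}\Rk_n(\Alg,\mu).
\]
Thus $M_n(\mu)$ is the minimax risk of a learner who knows $\X$, $\omega$ and
$\mu$.

A \emph{rate} is a nonincreasing function $R:\N\to(0,1]$ such that $R(1)=1$,
$R(n)\to0$ and $\sqrt nR(n)$ is nondecreasing. In particular $R(n)\ge n^{-1/2}$.
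Rates are named up to constant factors, so $(\log n)^{-b}$ stands for
$(1+\frac{\ln n}{2b})^{-b}$. Let
\[
\bar R(n)=\sum_{k\ge0}R(4^kn)\in(0,\infty].
\]
We write $c_0$ for the space of null sequences with the supremum norm, and $e_i$ for
its unit vectors. The letter $C$ denotes absolute constants, which may change from
line to line.

\begin{theorem}\label{thm:main}
The following hold for every rate $R$.
\begin{itemize}
\item[(i)] Let $(\X,\rho,\mu)$ and $\omega$ be arbitrary, and let $A>0$. If
$M_N(\mu)\le AR(N)$ for all $N$, then
\[
\Rk_n(\Cas,\mu)\le CA\,\bar R(n)\quad\text{for all }n.
\]
\item[(ii)] Let $\X=c_0$ and $\omega(t)=t$. For every algorithm $\Alg$ and every
$n$ there is a marginal $\mu$ such that $M_N(\mu)\le CR(N)$ for all $N$, and
\[
\Rk_n(\Alg,\mu)\ge\tfrac1{256}\min\{1,\bar R(n)\}.
\]
\end{itemize}
\end{theorem}

The proof of (ii) applies unchanged to any separable space that contains $c_0$
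isometrically, such as $C[0,1]$.

Say that $\Alg$ is \emph{optimistic at rate $R$} if $\Rk_n(\Alg,\mu)=O(R(n))$ for
every $\mu$ with $M_n(\mu)=O(R(n))$. Here the implied constants may depend on
$\mu$.

\begin{corollary}\label{cor:iff}
For a rate $R$ the following are equivalent.
\begin{itemize}
\item[(a)] \Cas\ is optimistic at rate $R$ on every separable metric space, for
every modulus.
\item[(b)] Some algorithm is optimistic at rate $R$ on $c_0$, for $\omega(t)=t$.
\item[(c)] There is an integer $K$ such that $R(Kn)\le R(n)/2$ for all $n$.
\end{itemize}
\end{corollary}

\section{Universal rates in separable metric spaces}\label{sec:upper}

We first describe the algorithm. For $n<3$ it returns a constant. Otherwise let
$m=4^I$ be the largest power of $4$ with $3m\le n$, and split the first $3m$
examples into three blocks of size $m$.

For $0\le i\le I$, order $X_1,\dots,X_{4^i}$ by farthest-first traversal: begin with
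the least index, and repeatedly append an unused index whose point is farthest from
those already chosen. Ties go to the least index. For $1\le K\le4^i$ let
$\mathbf X_{i,K}$ consist of the first $K$ points, and set
\[
\gamma_{i,K}=\max_{l\le4^i}\rho(X_l,\mathbf X_{i,K}),\qquad
U_{i,K}=\{x:\rho(x,\mathbf X_{i,K})\le\gamma_{i,K}\}.
\]
A \emph{schedule} is a sequence $\K=(K_0,\dots,K_I)$ with $K_0=1$ and
$K_{i+1}\in\{K_i,4K_i\}$. Given a schedule, the \emph{level} of $x$ is the least $i$
with $x\in U_{i,K_i}$, or $I+1$ if there is none. The points of level $i\le I$ are
divided into cells according to their nearest neighbor in $\mathbf X_{i,K_i}$, which
is the \emph{center} of the cell. The points of level $I+1$ form one cell, with
center $X_1$. All remaining ties are broken by fixed orders. The penalty of a
schedule is
\[
B(\K)=m^{-1/2}\sum_{i=0}^I2^{-i}K_i .
\]

\begin{algorithm}[t]
\caption{(\Cas)}
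\begin{algorithmic}[1]
\State compute the nets $\mathbf X_{i,K}$ and their envelopes $U_{i,K}$ from the first block
\For{each schedule $\K$}
\State let $h_\K$ predict in each cell the plurality label of the second block
\State let $\widehat\err(h_\K)$ be its empirical error on the third block
\EndFor
\State \Return the $h_\K$ that minimizes $\widehat\err(h_\K)+B(\K)$
\end{algorithmic}
\end{algorithm}

\begin{remark}
The traversals take $O(n^2)$ time, as does locating all labeled points in all nets.
There are $\sqrt m$ schedules, and each is then evaluated in $O(n\log n)$ time. So
\Cas\ runs in time $O(n^2)$.
\end{remark}

We compare the risk of \Cas\ with the minimax risk through a geometric quantity. For
a finite set $F\subseteq\X$ and weights $w\in(0,\infty]^F$, define
\[
\varphi_w(x)=\min\Big\{1,\ \min_{z\in F}\big(d(x,z)+w_z\big)\Big\},\qquad
\cost_n(w)=\int\varphi_w\,d\mu+\frac1n\sum_{z\in F}\frac1{w_z},
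\]
and let $\Phi_n=\inf_{F,w}\cost_n(w)$. Since
$\min_{w>0}(pw+\frac1{nw})=2\sqrt{p/n}$, this is the familiar balance between the
radii of the cells of a partition and the sampling errors in them. By considering
the smallest weight we see that $\Phi_n\ge n^{-1/2}$. Also
$\Phi_m\le(n/m)\Phi_n$ for $m\le n$.

\begin{theorem}\label{thm:oracle}
For every distribution $(\mu,\eta)$, every modulus $\omega$ and every
$g\in\G_\omega$,
\[
\E\,\ex(\Cas(S_n))\le2\int\|\eta-g\|\,d\mu+C\,\Phi_n .
\]
Moreover, $\ex(\Cas(S_n))\to0$ almost surely for every distribution.
\end{theorem}

\begin{theorem}\label{thm:inverse}
For every $\mu$, $\omega$ and $n$,
\[
\Phi_n\le216\sum_{k\ge1}M_{4^kn}(\mu).
\]
\end{theorem}

Taking $g=\eta$, these two theorems give Theorem~\ref{thm:main}(i).

\subsection{Proof of Theorem \ref{thm:oracle}}

We use four lemmas, whose proofs are in Appendix~\ref{ap:aux}. The first is the
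usual bound for plurality votes.

\begin{lemma}\label{lem:vote}
Fix a countable measurable partition of $\X$. Let $h$ be the plurality rule on its
cells $V$, computed from $m$ examples with empirical distribution $\hat P$, and put
\[
\Theta=\sum_V\sup_y|(\hat P-P)(V\times\{y\})|.
\]
Then $\E\Theta\le\sum_V\sqrt{\mu(V)/m}$. For every map $\zeta$ from $\X$ to
probability vectors that is constant on each cell,
$\ex(h)\le2\int\|\eta-\zeta\|_\infty\,d\mu+2\Theta$.
\end{lemma}

\begin{lemma}\label{lem:missing}
The variable $\xi_i=\max_K\big(\mu(\X\setminus U_{i,K})-16K4^{-i}\big)_+$ satisfies
$\E\xi_i\le2\cdot4^{-i}$.
\end{lemma}

Let $\eps_i=2^i/\sqrt m$, which is the accuracy sought at level $i$. Let $p_i$ be
the mass of the points of level $i$ under $\K$, and put
$W(\K)=\sum_{i=0}^{I+1}\eps_ip_i$. We have $\eps_0\le B(\K)$ and
$p_{i+1}\le\mu(\X\setminus U_{i,K_i})$. So for all schedules simultaneously,
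\begin{equation}\label{eq:W}
W(\K)\le33B(\K)+\Xi,\qquad\text{where }\ \Xi=2\sum_{i\le I}\eps_i\xi_i
\ \text{ and }\ \E\Xi\le8/\sqrt m .
\end{equation}
Level $i$ has at most $K_i$ cells, where $K_{I+1}:=1$. Hence
\begin{equation}\label{eq:var}
2\sum_V\sqrt{\frac{\mu(V)}m}\le\sum_{i=0}^{I+1}2\sqrt{\frac{K_ip_i}m}
\le\sum_{i=0}^{I+1}\Big(\eps_ip_i+\frac{K_i}{m\eps_i}\Big)\le W(\K)+2B(\K).
\end{equation}

The next lemma shows that the choice among schedules costs no logarithmic factor.

\begin{lemma}\label{lem:select}
The variable $Z=\max_\K\big(|\widehat\err(h_\K)-\err(h_\K)|-B(\K)\big)_+$ satisfies
$\E Z\le C/\sqrt m$.
\end{lemma}

Call a schedule \emph{fine} if $\omega(\gamma_{i,K_i})\le2\eps_i$ for all $i\le I$.
If $z(x)$ denotes the center of the cell of $x$ under a fine schedule, then
\begin{equation}\label{eq:bias}
\int\min\{1,d(x,z(x))\}\,d\mu(x)\le2W(\K).
\end{equation}

\begin{lemma}\label{lem:fine}
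For every $(F,w)$ there is a fine schedule with $B(\K)\le12T$, where
\[
T=\sum_{i=0}^I\frac{\eps_i}{4^i}\,\big|\{l\le4^i:\varphi_w(X_l)\ge\eps_i\}\big|
+\frac2m\sum_{z\in F}\frac1{w_z}.
\]
Furthermore, $\E T\le2\,\cost_m(w)$.
\end{lemma}

Let $\K^\circ$ be the fine schedule of least penalty. It depends only on the first
block. By Lemma~\ref{lem:fine} and \eqref{eq:W},
\begin{equation}\label{eq:fine}
\E\big[B(\K^\circ)+W(\K^\circ)\big]\le C\Phi_m .
\end{equation}
The output $\hat h$ satisfies $\err(\hat h)\le\err(h_{\K^\circ})+2B(\K^\circ)+2Z$,
by the selection rule and the definition of $Z$. Apply Lemma~\ref{lem:vote} to the
partition of $\K^\circ$, with $\zeta(x)=g(z(x))$, and let $\bar\Theta$ be the
expectation of $\Theta$ given the first block. By \eqref{eq:W}--\eqref{eq:bias} and
Lemma~\ref{lem:fine},
\begin{equation}\label{eq:master}
\ex(\hat h)\le2\int\|\eta-g\|\,d\mu+C(T+\Xi+Z)+2(\Theta-\bar\Theta).
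\end{equation}
Take expectations and the infimum over $(F,w)$. Since
$m^{-1/2}\le\Phi_m\le12\Phi_n$, the first claim follows.

For the second claim, fix $\omega$, $g$ and $(F,w)$. Each of the $I+1$ random terms
of $T$ has standard deviation at most $m^{-1/2}$. Changing one example of the second
block changes $\Theta$ by at most $2/m$, so $\E|\Theta-\bar\Theta|\le2/\sqrt m$ by
the Efron--Stein inequality. Thus the expectations of $|T-\E T|$, $\Xi$, $Z$ and
$|\Theta-\bar\Theta|$ are summable over $I$, and these variables tend to zero almost
surely. The output depends on $n$ only through $I$. So \eqref{eq:master} gives
\[
\limsup_{n\to\infty}\ex(\hat h)\le2\int\|\eta-g\|\,d\mu+C\int\varphi_w\,d\mu
\quad\text{almost surely}.
\]
Lipschitz functions are dense in $L^1(\mu)$ \cite[Lemma A.1]{HKSW}. Restricting to
finitely many labels, approximating each coordinate of $\eta$, and projecting onto
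the simplex, we find a Lipschitz $g$ that makes the first term as small as we wish.
For the corresponding modulus, separability provides $(F,w)$ that makes the second
term as small as we wish. \qed

\subsection{Proof of Theorem \ref{thm:inverse}}

We need the following form of Assouad's lemma.

\begin{lemma}\label{lem:assouad}
Let $f_z:\X\to[0,1/2]$ be finitely many functions, no two of which are positive at
the same point. Suppose that $N\int f_z^2\,d\mu\le1$ for each $z$, and that
$\sum_z\sigma_zf_z$ is $2$-Lipschitz with respect to $d$ for all signs
$\sigma_z=\pm1$. Then $M_N(\mu)\ge\frac1{36}\sum_z\int f_z\,d\mu$.
\end{lemma}

\begin{proof}
Use the labels $0,1$, and give label $1$ the probability
$(1+\sum_z\sigma_zf_z)/2$. This defines a member of $\G_\omega$. For $0\le f\le1/2$,
the Kullback--Leibler divergence between Bernoulli laws with means $(1\pm f)/2$ is
$f\ln\frac{1+f}{1-f}\le(2\ln3)f^2$. So two sign vectors that differ only at $z$ give
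sample laws with divergence at most $2\ln3$. By the Bretagnolle--Huber inequality
\cite[Lemma 2.6]{Tsy}, the two error probabilities of any test between them sum to
at least $\frac12e^{-2\ln3}=\frac1{18}$. The prediction at a point $x$ with
$f_z(x)>0$ is such a test, and a wrong prediction costs at least $f_z(x)$. Average
over uniformly random signs and integrate over $x$.
\end{proof}

A net does not by itself provide useful functions $f_z$, since in high dimension most
of the mass may lie very close to the boundaries of its cells. We obtain them from
the optimality of the weights.

Fix a finite nonempty $F$, and let $\Phi_n^F$ be the minimum of $\cost_n$ over
$(0,\infty]^F$. The minimum is attained: the cost is continuous, equals $1$ at
$w\equiv\infty$, and exceeds $1$ if some $w_z<1/n$. We claim that
\begin{equation}\label{eq:step}
\Phi^F_n\le\Phi^F_{4n}+216\,M_{4n}(\mu).
\end{equation}
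Put $N=4n$ and let $w$ minimize $\cost_N$. For each $z$ with $w_z<\infty$, let
$a_z=d(\cdot,z)+w_z$, let $\varphi_{-z}$ be the function $\varphi_w$ computed
without $z$, and define
\[
V_z=\{a_z<\varphi_{-z}\},\qquad f_z=\min\{w_z,(\varphi_{-z}-a_z)_+\}.
\]
The sets $V_z=\{f_z>0\}$ are disjoint, and on $V_z$ we have
$f_z\le\min\{w_z,1-w_z\}\le1/2$. Each $f_z$ is $2$-Lipschitz. If $x\in V_z$ and
$x'\in V_{z'}$ with $z\ne z'$, then
\[
f_z(x)+f_{z'}(x')\le(a_{z'}-a_z)(x)+(a_z-a_{z'})(x')\le2d(x,x').
\]
Hence all signed sums are $2$-Lipschitz.

Decreasing $w_z$ by $t<w_z$ decreases $\int\varphi_w\,d\mu$ by at least
$t\mu(V_z)$. By optimality, $t\mu(V_z)\le\frac1N\big(\frac1{w_z-t}-\frac1{w_z}\big)$.
Letting $t\to0$ gives
\[
N\int f_z^2\,d\mu\le Nw_z^2\,\mu(V_z)\le1 .
\]
Doubling $w_z$ increases $\varphi_w$ by exactly $f_z$. By optimality,
\[
\int f_z\,d\mu\ge\frac1{2Nw_z}.
\]
Lemma~\ref{lem:assouad} now yields $\frac1N\sum_z1/w_z\le72M_N(\mu)$. Since
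$\cost_n(w)=\cost_N(w)+\frac3N\sum_z1/w_z$, this proves \eqref{eq:step}.

The weights $w_z=N^{-1/2}$ show that
$\limsup_N\Phi_N^F\le\int\min\{1,d(x,F)\}\,d\mu$. Iterating \eqref{eq:step}
therefore gives
\[
\Phi_n\le216\sum_{k\ge1}M_{4^kn}(\mu)+\int\min\{1,d(x,F)\}\,d\mu(x).
\]
The integral tends to zero as $F$ increases to a countable dense set. \qed

\section{The rate $\bar R$ cannot be improved}\label{sec:lower}

In this section $\omega(t)=t$. We prove Theorem~\ref{thm:main}(ii), together with
the following version in which the distribution does not depend on $n$.

\begin{theorem}\label{thm:single}
Let $R$ be a rate with $\sqrt nR(n)\to\infty$. Let $\Lambda_n\to0$ satisfy
$R(n)\le\Lambda_n\le\bar R(n)$, and let $\mathcal N\subseteq\N$ be infinite. For
every algorithm on $c_0$ there are $\mu$ and $\eta\in\G_\omega$ such that
$M_N(\mu)\le CR(N)$ for all $N$, and
\[
\limsup_{n\in\mathcal N}\ \E\,\ex(\Alg(S_n))/\Lambda_n\ge1/256 .
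\]
\end{theorem}

When $\bar R=\infty$, the sequence $\Lambda_n$ may tend to zero arbitrarily slowly.

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Condition (c) is equivalent to $\bar R=O(R)$. One direction is a geometric sum, and
the other follows from $kR(4^kn)\le\bar R(n)$. So (c) implies (a) by
Theorem~\ref{thm:main}(i), and (a) implies (b). If (c) fails, then $\bar R/R$ is
unbounded, and hence $\sqrt nR(n)\to\infty$. Apply Theorem~\ref{thm:single} with
$\Lambda_n=\min\{\bar R(n),\sqrt{R(n)}\}$ and a set $\mathcal N$ along which
$\Lambda_n/R(n)\to\infty$. This refutes (b).
\end{proof}

The construction has two steps. We build a finite space whose balls have tiny mass,
but whose Lipschitz functions can be learned at rate $R$ at all sample sizes. We
then hide two copies of it in $c_0$. A learner who knows the marginal can tell the
copies apart, and a learner who sees only the sample cannot.

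\subsection{Preliminaries}

For every perfect square there is an $8$-regular multigraph with that many vertices
whose adjacency eigenvalues, apart from the largest, are at most $5\sqrt2$
(\cite{GG}; see \cite[Theorem 8.2]{HLW}). We call these graphs \emph{expanders}.
Let $G$ be one, with graph metric $D$, and let $v'$ be a uniformly random vertex. We
use two facts. First, the spectral gap gives, for every $g:G\to\ell_2$,
\begin{equation}\label{eq:poincare}
\E\|g(v')-\E g(v')\|_2^2\le\tfrac92\max_{D(v_1,v_2)\le1}\|g(v_1)-g(v_2)\|_2^2,
\end{equation}
because $1/(2(1-5\sqrt2/8))<9/2$. Second, at most $8^t$ vertices lie at distance $t$
from a given vertex $v$, so
\begin{equation}\label{eq:growth}
\E\,16^{-D(v,v')}\le2/|G|.
\end{equation}

Let $\A$ be a partition of a finite metric space with the uniform measure. Define
$\osc(\A)=\sup_g\E\|g-\E[g\mid\A]\|_2$, where $g$ ranges over the $1$-Lipschitz maps
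into probability vectors with the distance $\|\cdot\|$.

\begin{lemma}\label{lem:gadget}
Let $R$ be a rate and let $R(n)\le\Lambda\le\min\{1,\bar R(n)\}$. There is a finite
metric space $(G,D)$ with the following properties.
\begin{itemize}
\item[(a)] Every ball of radius $1/32$ contains at most a fraction $1/(2n\Lambda)$
of $G$.
\item[(b)] For every $N$, the quantity
$\beta(N)=\min_\A\big(\Lambda\,\osc(\A)+\sqrt{\Lambda|\A|/N}\big)$ satisfies
\[
\beta(N)\le\min\Big\{27R(N),\ \ 4R(n)+\sqrt{\Lambda/N},\ \ \sqrt{|G|/N}\Big\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $j\ge0$ let
\[
\kappa_j=|\{k\ge0:R(4^kn)\ge2^{-j}\Lambda\}|,\qquad
H_j=\big(\kappa_j-(j-2)_+\big)_+ .
\]
These numbers are finite. Since $R(4N)\ge R(N)/2$, we have
$\kappa_{j+1}\ge\kappa_j+1$ whenever $\kappa_j\ge1$. So $H_j$ is nondecreasing. For
$0<r\le1$, the sum of the numbers $2^{-j}\le r$ is at least $r$. Hence
$\sum_j2^{-j}\kappa_j\ge\bar R(n)/\Lambda\ge1$. As $\sum_j2^{-j}(j-2)_+=1/2$, we get
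$\sum_j2^{-j}H_j\ge1/2$.

Let $a$ be the least index with $H_a>0$, and choose $J$ with
$\sum_{j\le J}2^{-j}H_j\ge1/4$. Put $h_a=H_a$ and $h_j=H_j-H_{j-1}$ for $j>a$. Then
\begin{equation}\label{eq:diam}
\sum_{j=a}^J2^{-j}h_j\ge\frac12\sum_{j=a}^J2^{-j}H_j\ge\frac18 .
\end{equation}
Since $n\Lambda\ge1$, there is a power $s$ of $4$ with $2n\Lambda\le s<8n\Lambda$.
Let $(G_a,D_a)$ be an expander with $s4^{h_a}$ vertices. For $a<j\le J$ let
$(G_j,D_j)$ be an expander with $4^{h_j}$ vertices. Define
\[
G=\prod_{j=a}^JG_j,\qquad D(v,v')=\sum_{j=a}^J2^{-j}D_j(v_j,v'_j).
\]

To prove (a), fix $v$ and let $v'$ be uniform. By \eqref{eq:growth},
$\E16^{-D_a}\le2^{-h_a}/s$ and $\E16^{-D_j}\le2^{-h_j}$ for $j>a$. (The case $h_j=0$
is trivial.) Jensen's inequality for the powers $2^{a-j}\le1$, independence of the
coordinates, and \eqref{eq:diam} give
\[
\E\,16^{-2^aD(v,v')}\le\frac1s\prod_{j=a}^J2^{-2^{a-j}h_j}
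\le\frac1s\,16^{-2^a/32}.
\]
By Markov's inequality, $\P(D(v,v')\le1/32)\le1/s$.

To prove (b), let $\A_j$ be the partition of $G$ by the coordinates $a,\dots,j$, and
let $\A_{a-1}=\{G\}$. An edge of $G_i$ has length $2^{-i}$ in $G$. By tensorization
of the variance and \eqref{eq:poincare},
\[
\osc(\A_j)\le\Big(\sum_{i>j}9\cdot4^{-i}\Big)^{1/2}\le2^{1-j},\qquad
\osc(\A_J)=0 .
\]
For $a\le j\le J$ put $N_j=4^{\kappa_j-1}n$. These numbers increase, are at least
$n$, and satisfy $R(N_j)\ge2^{-j}\Lambda$. The partitions $\A_{a-1}$ and $\A_J$ give
the second and third bounds in (b).

For the first bound, let $j\le J$ be the largest index with $N_j\le N$, or $j=a-1$
if there is none. If $j<J$, then $R(N)\ge R(N_{j+1})\ge2^{-j-1}\Lambda$. So in all
cases $\Lambda\,\osc(\A_j)\le4R(N)$. If $j=a-1$, then
$\sqrt{\Lambda|\A_j|/N}\le N^{-1/2}\le R(N)$. If $j\ge a$, then
$H_j\le\kappa_j-j+2$, and therefore
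\[
R(N)\ge R(N_j)\sqrt{N_j/N}\ge2^{\kappa_j-j-1}\Lambda\sqrt{n/N}
\ge2^{H_j-3}\Lambda\sqrt{n/N}.
\]
As $|\A_j|=s4^{H_j}<8n\Lambda4^{H_j}$, this gives
$\sqrt{\Lambda|\A_j|/N}\le8\sqrt8\,R(N)\le23R(N)$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main}(ii) and \ref{thm:single}}
\label{sec:hide}

Consider a finite or infinite sequence of pairs $(n_l,\lambda_l)$, $l=1,2,\dots$,
with $R(n_l)\le\lambda_l\le\bar R(n_l)$ and $\sum_l\lambda_l\le1$. Let $(G^l,D)$ and
$\beta_l$ be given by Lemma~\ref{lem:gadget} for the $l$th pair. Put $\tau=1/64$.

\paragraph{The distributions}
Reserve disjoint sets of $2|G^l|$ coordinates of $c_0$. Let $\pi_l$ be a bijection
from $G^l\times\{0,1\}$ onto the $l$th set, and write $\pi=(\pi_l)$. For $v\in G^l$
and $y\in\{0,1\}$ define
\[
x_\pi(v,y)=\sum_{v'\in G^l}\big(\tau-D(v,v')\big)_+\,e_{\pi_l(v',y)}.
\]
These points are distinct and have norm $\tau$. For fixed $l$ and $y$ the map
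$v\mapsto x_\pi(v,y)$ is $1$-Lipschitz. Points with different $(l,y)$ are at
distance $\tau$.

Let $\mu_\pi$ spread mass $\lambda_l$ uniformly over the image of
$G^l\times\{0,1\}$, for each $l$, and put the remaining mass at the origin. Let $Q$
be the set of all points $x_\pi(v,1)$. Let $\eta_\pi(x)$ give label $1$ the
probability
\begin{equation}\label{eq:eta}
\frac{1+\tau}2-\min\{\tau,\rho(x,Q)\},
\end{equation}
and label $0$ the rest. Then $\eta_\pi\in\G_\omega$. At $x_\pi(v,y)$, every label
other than $y$ costs at least $\tau$.

\paragraph{Known marginal}
Use in each copy of $G^l$ the partition that attains $\beta_l(N)$, and put the rest
of $c_0$ into one more cell. Lemma~\ref{lem:vote}, with the cell averages as $\zeta$,
gives for every $\pi$
\begin{equation}\label{eq:known}
M_N(\mu_\pi)\le\frac2{\sqrt N}+3\sum_l\beta_l(N).
\end{equation}

\paragraph{Unknown marginal}
Train $\Alg$ on $n_l$ examples from $(\mu_\pi,\eta_\pi)$. Let $q_l(\pi)$ be the
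probability that it does not predict $y$ at $x_\pi(v,y)$, where $(v,y)$ is uniform
in $G^l\times\{0,1\}$. Its expected excess risk is at least $\tau\lambda_lq_l(\pi)$.
We claim that if the $\pi_l$ are independent and uniformly random, then
\begin{equation}\label{eq:quarter}
\E\,q_l(\pi)\ge1/4 .
\end{equation}

The training sample can be generated by first drawing an abstract sample, which
consists of labeled elements of the sets $G^i\times\{0,1\}$ and labeled copies of
the origin, and then applying $x_\pi$. The abstract sample, $v$, $y$ and $\pi$ are
independent. By Lemma~\ref{lem:gadget}(a), with probability at least $1/2$ no
sampled element of $G^l\times\{0,1\}$ has its first coordinate within distance
$2\tau$ of $v$. Condition on an abstract sample and a point $v$ with this property.

Let $\sigma$ exchange $(v',0)$ and $(v',1)$ for all $v'$ with $D(v,v')<\tau$.
Replacing $\pi_l$ by $\pi_l\circ\sigma$ preserves the law of $\pi$. By the triangle
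inequality it changes no training point, and it exchanges $x_\pi(v,0)$ with
$x_\pi(v,1)$. Hence the joint law of the training sample and the test point is the
same for $y=0$ as for $y=1$. The prediction therefore differs from $y$ with
conditional probability at least $1/2$. This proves \eqref{eq:quarter}.

\paragraph{Conclusion}
For Theorem~\ref{thm:main}(ii), use the single pair $(n,\min\{1,\bar R(n)\})$ and
choose $\pi$ with $q_1(\pi)\ge1/4$. By \eqref{eq:known}, $M_N(\mu_\pi)\le83R(N)$ for
all $N$.

For Theorem~\ref{thm:single}, set $t_0=1$ and choose $n_l$ and $t_l$ recursively.
Take $n_l\in\mathcal N$, larger than its predecessors, such that
$\lambda_l:=\Lambda_{n_l}\le4^{-l}$ and $R(n_l)\le2^{-l}R(t_{l-1})$. Then take
$t_l>t_{l-1}$ such that $\sqrt{|G^l|/N}\le2^{-l}R(N)$ for all $N\ge t_l$. If
$t_{l-1}\le N<t_l$, then Lemma~\ref{lem:gadget}(b) gives
\[
\beta_i(N)\le2^{-i}R(N)\ \ (i<l),\qquad\beta_l(N)\le27R(N),\qquad
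\beta_i(N)\le5\cdot2^{-i}R(N)\ \ (i>l).
\]
So $M_N(\mu_\pi)\le CR(N)$ for all $N$ and $\pi$. By \eqref{eq:quarter} and Fatou's
lemma applied to $1-q_l$, some $\pi$ satisfies $\limsup_lq_l(\pi)\ge1/4$. \qed

\subsection{Other normed spaces}

Expanders do not embed well in Hilbert space, but the hiding argument applies there
to a different set.

\begin{proposition}\label{prop:normed}
Let $\X$ be an infinite-dimensional separable normed space, let $\Y=\{0,1\}$, and let
$R(n)=(\log n)^{-b}$ with $b>1/2$. For every algorithm and every $n\ge2$ there is a
marginal $\mu$ with $M_N(\mu)\le C_bR(N)$ for all $N$ and
$\Rk_n(\Alg,\mu)\ge c_b(\log n)^{1/2-b}$. The constants $c_b,C_b>0$ depend only on
$b$.
\end{proposition}

\begin{proof}
Let $q$ be the least integer with $n(3/8)^q\le1/2$, and put $\tau=q^{1/2-b}$. Let
$\psi:\mathbb T\to\R^8$ be the closed unit-speed curve made of quarter circles from
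$e_1$ to $e_2$, from $e_2$ to $e_3$, and so on back to $e_1$. Here $\mathbb T$ is a
circle of the same length. For $v\in\mathbb T^q$ let
$\Psi(v)=\psi(v_1)\otimes\dots\otimes\psi(v_q)$. This map is injective. It is
$1$-Lipschitz for the Euclidean metrics, because $1-\prod r_i\le\sum(1-r_i)$ for
$r_i\in[0,1]$. For independent uniform $v,v'$, the supports of $\Psi(v)$ and
$\Psi(v')$ meet with probability $(3/8)^q$.

Let $\pi$ be a uniformly random bijection from $\{1,\dots,8\}^q\times\{0,1\}$ onto
the coordinates of $\R^{2\cdot8^q}$. Let $x_\pi(v,y)$ be the vector $\tau\Psi(v)$
placed in the coordinates $\pi(\cdot,y)$. By Dvoretzky's theorem we may identify
$\R^{2\cdot8^q}$ with a subspace of $\X$ on which the norm lies between
$\|\cdot\|_2$ and $2\|\cdot\|_2$. Let $\mu_\pi$ be the law of $x_\pi(v,y)$ for
uniform $(v,y)$, and define $\eta_\pi$ by \eqref{eq:eta}. With probability at least
$1/2$, the support of $\Psi(v)$ for the test point is disjoint from those for all
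training points. The proof of \eqref{eq:quarter} then applies, with $\sigma$
exchanging the two copies of this support. So $\Rk_n(\Alg,\mu_\pi)\ge\tau/4$ for some
$\pi$.

A learner who knows $\pi$ faces a $2\tau$-Lipschitz regression function on each of
two copies of $\mathbb T^q$. For an integer $t\ge0$, let it estimate by empirical
means the Fourier coefficients indexed by $k\in\mathbb Z^q$ with $\|k\|_2^2\le t$.
There are at most $L=\binom{2q+t}t$ such indices, since they satisfy
$\|k\|_1\le t$. By Parseval's identity for the gradient, the mean integrated squared
error is at most $C\tau^2/(t+1)+CL/N$. With $\theta=1/(2b)\in(0,1)$ and $t\ge1$,
\[
\ln L\le t\ln\Big(1+\frac{2q}t\Big)+2q\ln\Big(1+\frac t{2q}\Big)
\le C_b\,q^{1-\theta}t^\theta .
\]
For $N\ge2$ take $t=\lfloor c_bq^{1-2b}(\ln N)^{2b}\rfloor$ with $c_b$ small. Then
$L\le\sqrt N$ and $\tau^2/(t+1)\le(\ln N)^{-2b}/c_b$. By \eqref{eq:ell}, the plug-in
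classifier has expected excess risk at most $C_bR(N)$.
\end{proof}

\section{The value of unlabeled data}\label{sec:ssl}

In this section $\Y=\{0,1\}$. The learner receives $n\ge2$ labeled examples and
$u\ge n$ further independent points from $\mu$. Let $\Rk_{n,u}(\Alg,\mu)$ be its
worst expected excess risk over $\G_\omega$. Call a rate \emph{slow} if
$R(\lceil nR(n)^2\rceil)=O(R(n))$. The rates $(\log n)^{-b}$ are slow, and so are the
rates $e^{-(\log n)^\theta}$ with $\theta\le1/2$.

\begin{theorem}\label{thm:ssl}
Let $R$ be a rate.
\begin{itemize}
\item[(i)] If $R$ is slow, there is an algorithm that uses only $R$, $\omega$, the
labels and the distances, and has the following property on every separable metric
space. If $A\ge1$ and $M_N(\mu)\le AR(N)$ for all $N$, then
\[
\Rk_{n,u}(\Alg,\mu)\le C_RA\,\big(R(n)+\bar R(u)\big),
\]
where $C_R$ depends only on $R$.
\item[(ii)] Let $\X=c_0$ and $\omega(t)=t$. For every algorithm and all $u\ge n$
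there is a marginal $\mu$ with $M_N(\mu)\le CR(N)$ for all $N$ and
\[
\Rk_{n,u}(\Alg,\mu)\ge\min\{1,R(n)+\bar R(u)\}/C .
\]
\end{itemize}
\end{theorem}

For $R(n)=(\log n)^{-b}$ with $b>1$, the optimal guarantee is thus
$(\log n)^{-b}+(\log u)^{1-b}$. Polynomially many unlabeled points do not change its
order. The known-marginal rate is reached exactly when $\log u$ is at least of order
$(\log n)^{b/(b-1)}$. For $b\le1$, no number of unlabeled points gives a uniform
rate.

Part (i) follows from Theorem~\ref{thm:inverse} and the next lemma, with
$k=\lceil nR(n)^2\rceil\le2nR(n)^2$.

\begin{lemma}\label{lem:ssl}
Given $\omega$ and $k\ge1$, there is an algorithm that uses only labels and
distances, and satisfies, for every $\mu$,
\[
\Rk_{n,u}(\Alg,\mu)\le M_k(\mu)+C\sqrt{k/n}+C\,\Phi_u .
\]
\end{lemma}

\begin{proof}
Let $m$ be the largest power of $4$ with $2m\le u$. From $m$ unlabeled points compute
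the fine schedule $\K^\circ$ of Section~\ref{sec:upper}, with cells $V$ and centers
$z_V$. From $m$ others compute the empirical masses $\hat p_V$. Put
\[
\delta=4W(\K^\circ)+\sum_V|\hat p_V-\mu(V)| .
\]
By \eqref{eq:var} and \eqref{eq:fine}, $\E\delta\le C\Phi_u$. Condition on the
unlabeled data. For $g\in\G_\omega$ and a classifier $h$ that is constant on cells,
let
\[
\hat e(g,h)=\sum_V\hat p_V\,\ell(g(z_V),h(V)).
\]
By \eqref{eq:ell} and \eqref{eq:bias}, $\ex(h)\le\hat e(\eta,h)+\delta$ when
$\eta\in\G_\omega$.

A \emph{list} is a nonempty set of at most $2^k$ classifiers that are constant on
cells. There are finitely many lists. The \emph{value} of a distribution $\nu$ on
lists is
\[
\sup_{g\in\G_\omega}\ \E_{\mathcal H\sim\nu}\min_{h\in\mathcal H}\hat e(g,h).
\]
Real Lipschitz functions extend from subsets, so the value is determined by the
$\hat p_V$ and the distances between the centers. The algorithm takes the first
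rational $\nu$, in a fixed enumeration, whose value is within $1/n$ of the infimum.
It draws $\mathcal H\sim\nu$ and returns a member of $\mathcal H$ with least
empirical error on the labeled sample.

To bound the infimum, take a learner $\Alg'$ with
$\Rk_k(\Alg',\mu)\le M_k(\mu)+1/n$. Draw independently its random seed, a sample
$\mathbf x\sim\mu^k$, and a point $x_V\sim\mu(\cdot\mid V)$ for each cell. (For null
cells set $x_V=z_V$.) For $\mathbf y\in\{0,1\}^k$ let $h_{\mathbf y}$ predict
$\Alg'(\mathbf x,\mathbf y)(x_V)$ on $V$. These classifiers form a random list whose
law does not depend on $g$. Given $g$, draw $\mathbf y$ by labeling $\mathbf x$
according to $g$. Then
\[
\E\sum_V\mu(V)\,\ell(g(x_V),h_{\mathbf y}(V))\le M_k(\mu)+1/n .
\]
Replacing $g(x_V)$ by $g(z_V)$, and then $\mu(V)$ by $\hat p_V$, increases the left
side by at most $\delta$. So this random list has value at most
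$M_k(\mu)+1/n+\delta$.

The list drawn by the algorithm therefore satisfies
$\E\min_{h\in\mathcal H}\ex(h)\le M_k(\mu)+2/n+2\delta$. By Hoeffding's inequality,
minimizing the empirical error over at most $2^k$ classifiers adds at most
$C\sqrt{k/n}$ in expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ssl}(ii)]
The algorithm can be simulated with $n+u$ labeled examples. Since
$\bar R(n+u)\ge\bar R(4u)\ge\bar R(u)/2$, Theorem~\ref{thm:main}(ii) provides a
marginal on which its risk is at least $\min\{1,\bar R(u)\}/512$.

For a second marginal, spread mass $R(n)$ uniformly over $\lceil nR(n)\rceil$ unit
vectors $e_z$, and put the rest at the origin. Apply Lemma~\ref{lem:vote} with the
unit vectors in one cell if $N\le n$, and in separate cells if $N>n$. This gives
$M_N(\mu)\le CR(N)$ for all $N$. Lemma~\ref{lem:assouad} with
$f_z=(\frac12-\rho(\cdot,e_z))_+$ gives $M_n(\mu)\ge R(n)/72$. Finally,
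$\Rk_{n,u}(\Alg,\mu)\ge M_n(\mu)$, because a learner who knows $\mu$ can generate
unlabeled points. Choose whichever of the two marginals gives the larger risk.
\end{proof}

\section{Discussion}\label{sec:disc}

On separable metric spaces, consistency does not require knowledge of the marginal.
For rates, we have shown that the cost of lacking this knowledge is the passage from
$R$ to $\bar R$. In particular, the marginals that allow the rate $R$, with a
sufficiently large common constant, can be learned uniformly by one algorithm if and
only if $\sum_nR(n)/n<\infty$.

Three questions remain open. First, in Hilbert space the best guarantee for
$R(n)=(\log n)^{-b}$, $b>1$, lies between $(\log n)^{1/2-b}$ and $(\log n)^{1-b}$.
We do not know whether the sum defining $\bar R$ should there be replaced by a square
sum. Second, Theorem~\ref{thm:ssl}(ii) is matched for slow rates and for polynomial
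rates, but we have not matched it for the rates in between, and the algorithm of
Lemma~\ref{lem:ssl} is not computationally efficient. Third, we have not considered
margin conditions, under which the benchmark $M_n(\mu)$ is smaller and the answer may
be different.

\appendix
\section{Auxiliary lemmas for Section \ref{sec:upper}}\label{ap:aux}

\subsection{Proof of Lemma \ref{lem:vote}}

The variance of $\hat P(V\times\{y\})$ is at most $P(V\times\{y\})/m$. Bound the
supremum over $y$ by the $\ell_2$ norm and apply Jensen's inequality. This gives the
bound on $\E\Theta$. Let $h'(x)$ be a label that maximizes $\zeta(x)$, chosen to be
constant on each cell. By \eqref{eq:ell},
$\ex(h')\le2\int\|\eta-\zeta\|_\infty\,d\mu$. In each cell the label of $h$ has at
least the empirical mass of the label of $h'$. So $\err(h)\le\err(h')+2\Theta$. \qed

\subsection{Proof of Lemma \ref{lem:missing}}

Write $s=4^i$ and $L_K=\mu(\X\setminus U_{i,K})$. We first show that
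\begin{equation}\label{eq:stable}
\P(L_K>\eps)\le4^{K+1}e^{-\eps s/4}\qquad(\eps>0).
\end{equation}
This is trivial unless $\eps<1$ and $s\ge2K+2$. In that case fix $2K+2$ disjoint
groups of indices, each of size $\lfloor s/(2K+2)\rfloor\ge s/(4K+4)$.

The set $U_{i,K}$ is determined by the first $K+1$ points of the traversal, since
$\gamma_{i,K}$ is the distance from the last of them to the others. Deleting any
other indices does not change these points. So there are $K+1$ groups whose deletion
leaves $U_{i,K}$ unchanged, and all their points lie in $U_{i,K}$.

Now fix a choice of $K+1$ groups. The envelope computed without them is independent of
their points, of which there are at least $s/4$. The probability that it misses mass
more than $\eps$ and yet contains all these points is at most $e^{-\eps s/4}$. There
are at most $4^{K+1}$ choices, which proves \eqref{eq:stable}. Consequently, for
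$t>0$,
\[
\P(s\xi_i>t)\le\sum_{K\ge1}4^{K+1}e^{-4K}e^{-t/4}\le\tfrac12e^{-t/4}.
\]
Integrating over $t$ gives $\E[s\xi_i]\le2$. \qed

\subsection{Proof of Lemma \ref{lem:select}}

Condition on the first two blocks, and let $\hat P$ be the empirical distribution of
the third. For $i\le I+1$ let $E_i(\K)$ be the set of pairs $(x,y)$ such that $x$ has
level $i$ and $h_\K(x)\ne y$. This set depends only on the entries of $\K$ with index
at most $i$, so it takes at most $2^i$ values. Put $\theta_i=\eps_i/33\le1$ and
\[
Z_i=\max_\K\Big(|(\hat P-P)(E_i(\K))|-\theta_iP(E_i(\K))\Big)_+ .
\]
For a fixed event $E$ and $|\theta|\le1$,
\[
\E e^{m\theta(\hat P-P)(E)}\le e^{mP(E)(e^\theta-1-\theta)}\le e^{m\theta^2P(E)}.
\]
Hence $\E e^{m\theta_iZ_i}\le1+2^{i+1}$. By Jensen's inequality,
$\E Z_i\le33(i+2)2^{-i}/\sqrt m$. Since $P(E_i(\K))\le p_i$, inequality \eqref{eq:W}
gives
\[
|\widehat\err(h_\K)-\err(h_\K)|\le\frac{W(\K)}{33}+\sum_iZ_i
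\le B(\K)+\frac\Xi{33}+\sum_iZ_i .
\]
The last two terms have expectation at most $C/\sqrt m$. \qed

\subsection{Proof of Lemma \ref{lem:fine}}

The bound on $\E T$ follows from $\sum_{i:\eps_i\le r}\eps_i\le2r$, applied with
$r=\varphi_w(x)$.

Let $k_i$ be the least $K$ with $\omega(\gamma_{i,K})\le2\eps_i$. It exists because
$\gamma_{i,4^i}=0$. The first $k_i$ points of the $i$th traversal have pairwise
$d$-distances greater than $2\eps_i$. If one of them satisfies
$\varphi_w(x)<\eps_i\le1$, then $d(x,z)+w_z<\eps_i$ for some $z\in F$. No $z$ can
serve two of the points. Therefore
\[
k_i\le|\{l\le4^i:\varphi_w(X_l)\ge\eps_i\}|+|\{z\in F:w_z<\eps_i\}|.
\]
Multiply by $m^{-1/2}2^{-i}=\eps_i4^{-i}=1/(m\eps_i)$ and sum over $i$. Since
$\sum_{i:\eps_i>w_z}1/\eps_i\le2/w_z$, we obtain $m^{-1/2}\sum_i2^{-i}k_i\le T$.

It remains to round $(k_i)$ up to a schedule. Let $k_i'$ be the least power of $4$
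with $k_i'\ge k_i$, so that $k_i'\le\min\{4k_i,4^i\}$. Define
\[
K_i=\max_{0\le l\le I}k_l'\,4^{-(l-i)_+}.
\]
Then $K_0=1$, each $K_i$ is a power of $4$, and $K_i\le K_{i+1}\le4K_i$. So $\K$ is a
schedule. It is fine, because $K_i\ge k_i$ and $\gamma_{i,K}$ is nonincreasing in
$K$. Finally,
\[
\sum_i2^{-i}K_i\le\sum_lk_l'\Big(\sum_{i\ge l}2^{-i}+\sum_{i<l}2^i4^{-l}\Big)
\le3\sum_l2^{-l}k_l'\le12\sum_l2^{-l}k_l ,
\]
which gives $B(\K)\le12T$. \qed

\end{document}
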